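# Sampling Cannot Be Replaced by Greedy Decoding: Unconditional Separations for Multi-Layer Transformer Test-Time Computing

Claude

*Autonomous unpublished manuscript*

## Abstract

Majority vote and ensembling rely on a random decoder. We ask whether other weights, longer reasoning or deterministic search could always replace this randomness, and prove that they cannot. On a family of in-context linear regression problems with $n$ examples and binary coefficients, a one-layer softmax transformer succeeds with a number of sampled tokens that grows arbitrarily slowly with $n$. Every deterministic strategy, run on any constant-depth transformer of polylogarithmic width and precision, needs $n/\mathrm{polylog}(n)$ decoding steps in the worst case. We also show that the exponential error decay of majority vote on this task is optimal among all strategies, up to polylogarithmic factors in the exponent. A second task gives a separation of $n^{o(1)}$ against $n^{1-o(1)}$ steps up to depth $o(\log n/\log\log n)$. No complexity assumption is used.

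## 1 Introduction

Language models become more accurate when they are given more computation at inference time. They can write a longer chain of thought (CoT) (Wei et al., 2022), or draw several reasoning paths and combine them with a vote or a verifier (Wang et al., 2023; Cobbe et al., 2021). The second approach depends on random decoding, which most transformer theory leaves out.

Chen, Lu, Wu and Zou (2025) brought sampling into the theory of in-context linear regression. For a specific linear-attention model, with one example and one nonzero coefficient, they show that majority vote finds the coefficient while greedy decoding usually gets trapped. This compares two decoders for the same weights. It leaves open whether sampling adds computational power, or only compensates for a poor choice of model.

Two obstacles stand in the way of an answer. First, a transformer can try many random seeds in parallel while it reads the prompt, and then average the results with one attention layer. A lower bound must exclude this for all weights. Second, a proof of constant error on a fixed prompt distribution applies to random decoders too, so it cannot separate the two kinds.

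**Our contributions.** We overcome both obstacles for causal multi-layer transformers with arbitrary weights, positional encodings and feed-forward maps.

- **A nearly maximal separation.** For every depth $L$, there is an in-context regression task that a one-layer model solves with $O(2^L)$ sampled tokens. Deterministic strategies on depth-$L$ models of polylogarithmic width and precision need $n/\mathrm{polylog}(n)$ steps (Theorems 4.1 and 4.2). This covers greedy decoding, beam search and deterministic tree search with a reward model.
- **An optimal inference scaling law.** On this task, the best worst-case error with $T$ decoding steps is $\exp(-\widetilde\Theta(T))$ up to nearly linear $T$. Majority vote attains it.
- **Deeper models.** A weaker separation persists up to depth $o(\log n/\log\log n)$ (Theorem 5.1).
- **A converse.** For a related question, exponentially many sampled paths cannot replace one greedy path that is longer by a polylogarithmic factor (Theorem 6.1).

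## 2 Related Works

**Theory for transformer test-time computing.** Besides Chen et al. (2025), Takanami and Pehlevan (2026) analyze CoT depth in a solvable regression model, and He et al. (2026) give guarantees for beam search. Nowak et al. (2024) relate sampled CoT to probabilistic Turing machines. Von Oswald et al. (2025) show that transformers can learn randomized algorithms under adversarial objectives. Xu and Sato (2025) obtain an advantage for stochastic CoT under a complexity assumption. Mirtaheri et al. (2025) separate long paths from many short ones, under a complexity assumption or in an abstract query model. We know of no earlier unconditional separation of sampled from deterministic decoding for general multi-layer softmax transformers.

**Lower bounds for transformers.** Unconditional CoT lower bounds are known for one layer (Peng et al., 2024; Barceló et al., 2025) and for unique hard attention (Amiri et al., 2025). Other work relates deterministic CoT to complexity classes and hierarchies (Merrill and Sabharwal, 2024; Li et al., 2024; Le et al., 2026). The closest technical predecessor is Chen, Peng and Wu (2024), who prove a multi-layer lower bound without CoT. We take from them the idea of combining the causal mask with prompt blocks of very different lengths. Our first task builds on the multi-hop task of Sanford et al. (2024).

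**Multiparty communication.** We use three further ideas from this area.

- Spreading the cost of a message over many copies of an input comes from the pointer-jumping bound of Viola and Wigderson (2009).
- Repeated Cauchy–Schwarz comes from Babai, Nisan and Szegedy (1992).
- Passing from parity correlations to polynomials follows the approach of Sherstov (2014) and Rao and Yehudayoff (2015).

All the statements we need are proved below.

### 2.1 Preliminaries

**Definition 2.1 (Transformer).** A causal transformer of *depth* $L$ and integer *bandwidth* $B\ge1$ maps tokens $a_1,a_2,\dots$ to states

$$
h_i^0=\mathrm{emb}(a_i,i),\qquad 
h_i^\ell=\Phi_\ell\Big(h_i^{\ell-1},\ \sum_{j\le i}\alpha_\ell(h_i^{\ell-1},h_j^{\ell-1})\Big),\quad 1\le \ell\le L .
$$

The functions $\alpha_\ell$ take values in a commutative monoid $(\mathcal M,+)$ with $|\mathcal M|\le 2^B$. The state space and the functions $\mathrm{emb},\alpha_\ell,\Phi_\ell$ are otherwise arbitrary, and may depend on the prompt length $n$. The next-token distribution is any function of $h_i^L$.

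For example, take softmax attention with $H$ heads and value dimension $D$. Suppose that unnormalized attention weights and value entries are $P$-bit fixed-point numbers, summed exactly. Then $\mathcal M$ stores the numerator and denominator of each head, and

$$B=O\big(HD(P+\log n)\big)$$

on sequences of polynomial length. Division, normalization, the residual connection and the feed-forward network all belong to $\Phi_\ell$. Finite-precision linear attention and hard attention also fit the definition. States can record their positions, so relative positional encodings are covered.

## 3 Sampled and Deterministic Test-Time Computation

### 3.1 A Theoretical Framework

The model first processes the prompt $a_1,\dots,a_n$ and caches its states. Later tokens see the prompt only by attending to this cache.

**Definition 3.1 (Test-time strategy).** A *cache query* is a pair $(\ell,h)$ with $1\le\ell\le L$. Its answer is $\sum_{j\le n}\alpha_\ell(h,h_j^{\ell-1})$. A *strategy with budget $T$* is any adaptive procedure that makes at most $LT$ cache queries and outputs an answer. It has unlimited memory and computation. It is *deterministic* if it uses no random bits.

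A forward pass on one appended token takes $L$ cache queries, since the strategy can compute attention among appended tokens by itself. So the definition covers every method that evaluates $T$ appended tokens in total, over any number of branches. A reward model of depth at most $L$ on the same prompt can be run alongside the generator by adding their bandwidths.

In our tasks, the prompt determines *hidden signs* $s_1,\dots,s_m\in\{\pm1\}$ with mean $\bar s$. The goal is to estimate $\bar s$, or to output its sign when it has *margin* $\gamma\in(0,1)$, meaning $|\bar s|\ge\gamma$. Write

$$\chi_S=\prod_{v\in S}s_v,\qquad \lambda_\gamma=\Big\lceil \frac{12}{1-\gamma}\Big\rceil+2 .$$

Each sign will be easy to compute. Our lower bounds come from showing that products of many signs are hard to predict.

**Definition 3.2 (Hiding distribution).** Fix a transformer. A distribution on prompts is *$\lambda$-hiding* if $\mathbb P(s_1=\dots=s_m=1)\ge2^{-m}$, and every deterministic strategy with at most $m/(2B)$ cache queries and output $f\in[-1,1]$ satisfies

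$$|\mathbb E[f\chi_S]|\le 2^{\,2m-\lambda|S|}\qquad\text{for all }S\subseteq[m].\tag{1}$$

By averaging over seeds, (1) then holds for randomized strategies too.

**Proposition 3.3 (Hiding forces errors).** Let $\lambda=\lambda_\gamma$, and suppose a distribution is $\lambda$-hiding. For every strategy with at most $m/(2B)$ cache queries, some prompt in its support has margin $\gamma$ and is answered wrongly with probability greater than $2^{-\lambda m}$.

The proof is in Appendix A.1. An error this small is harmless for a randomized strategy. A deterministic strategy, however, has error probability $0$ or $1$ on each prompt, so it must fail on some prompt.

### 3.2 Case Study 1: In-Context Linear Regression with Binary Coefficients

The coefficient vector is $\mathbf w^*\in\{\pm1\}^n$. The prompt has $n$ noiseless examples $(\mathbf x_i,y_i)$ with $y_i=\mathbf x_i^\top\mathbf w^*$. Example $i$ is one of the following:

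- an *anchor* $(\mathbf e_i,\,w_i^*)$, written as the token $+$ or $-$;
- a *link* $(\mathbf e_i-\mathbf e_j,\,0)$ with $j<i$, written as the token $j$.

These examples determine $\mathbf w^*$. The prompt has *chain length at most $k$* if every position reaches an anchor within $k$ links, where $k\le n$.

After the prompt comes a query token naming a power of two $m\le n$. It stands for

$$\mathbf x_{\rm query}=\frac1m\sum_{i>n-m}\mathbf e_i .$$

The hidden signs are the last $m$ coefficients, so $\bar s$ is the true label $\mathbf x_{\rm query}^\top\mathbf w^*$.

### 3.3 Case Study 2: In-Context Evaluation of Convolutions

Fix integers $L\ge1$ and $R\ge2$. Put $r_j=R^{j+1}$ for $0\le j<L$, and $r_L=r_0+\dots+r_{L-1}$.

Item $v\in[m]$ consists of polynomials $p_{v,0},\dots,p_{v,L-1}$ over $\mathbb F_2$, where $p_{v,j}$ has $r_j$ coefficients, and a vector $u_v\in\mathbb F_2^{r_L}$. Identifying polynomials with coefficient vectors, its sign is

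$$s_v=(-1)^{\langle u_v,\ p_{v,0}\,p_{v,1}\cdots p_{v,L-1}\rangle}.$$

The prompt has one token per bit. It lists all the $u_v$, then all the $p_{v,L-1}$, and so on down to the $p_{v,0}$. Its length is $n=2r_Lm\le4R^Lm$.

## 4 Analysis of In-Context Linear Regression with Binary Coefficients

**Sampling.** A reasoning path picks a random queried coordinate and follows its links to an anchor.

**Theorem 4.1 (Short sampled paths suffice).** Fix $\gamma\in(0,1)$. For all large $n$ there is a one-layer, one-head softmax transformer, with embedding dimension and precision $O(\log n)$, that has the following property. On any prompt of chain length at most $k$ and any query, draw $N$ independent paths of at most $k+2$ tokens each. Then:

- **Ensemble:** the average answer has mean squared error at most $1/N+O(n^{-3})$.
- **Majority vote:** under margin $\gamma$, the vote is wrong with probability at most $e^{-\gamma^2N/3}$.

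The proof is in Appendix B.1.

**Arbitrary strategies.** For integers $L,B,\lambda\ge1$, define

$$\kappa=2^{L-1},\qquad \sigma=2^{12\lambda\kappa},\qquad t=2\kappa^2\sigma B,\qquad K_\lambda=2\sigma t^\kappa=2^{O(\lambda4^L)}B^{\kappa}.\tag{2}$$

**Theorem 4.2 (Main lower bound).** Let $k\ge2^{L-1}$ and $\lambda=\lambda_\gamma$. Take any transformer of depth $L$ and bandwidth $B$, and any strategy with budget

$$1\le T\le \frac{n}{4BLK_\lambda}.$$

There are a prompt of chain length at most $k$ and a query with margin $\gamma$ on which the strategy errs with probability greater than $2^{-4\lambda BLT}$.

In particular, a deterministic strategy that is correct whenever the margin is $\gamma$ needs

$$T\ \ge\ \frac{n}{2^{O(\lambda 4^L)}\,B^{\,2^{L-1}+1}} .$$

The proof is in Appendices B.2–B.4. The two theorems have the following consequences.

(i) **One task separates all constant depths.** Let $k=k(n)\to\infty$ arbitrarily slowly. Then $O(k)$ sampled tokens give accuracy $99\%$. At any constant depth, deterministic strategies need $n/\mathrm{polylog}(n)$ steps if $B=\mathrm{polylog}(n)$, and $n^{1-o(1)}$ steps if $B=n^{o(1)}$. This is nearly the largest possible gap, since $n$ cache queries to a suitable model reveal the whole prompt.

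(ii) **Deterministic prediction stays trivial.** Predicting $0$ has absolute error at most $1$. A predictor with error below $\gamma$ on every prompt would find the sign under margin $\gamma$. So within the stated budget, with $\gamma=0.99$, every deterministic predictor has worst-case error at least $0.99$. The ensemble has root mean squared error about $N^{-1/2}$ or less.

(iii) **Majority vote has the optimal scaling law.** Let $L$ be constant and $k\ge 2^{L-1}$. Let $k$ and $B$ be polylogarithmic, with $B$ large enough for Theorem 4.1. For $k+2\le T\le n/(4BLK_\lambda)$, the best worst-case error over all models and strategies satisfies

$$2^{-4\lambda BLT}\ \le\ \mathrm{err}^*(T)\ \le\ \exp\Big(-\frac{\gamma^2}{3}\Big\lfloor \frac{T}{k+2}\Big\rfloor\Big).$$

The condition on $k$ in Theorem 4.2 is exact, by the pointer doubling of Sanford et al. (2024).

**Proposition 4.3 (Short chains need no reasoning).** If $k<2^{L-1}$, a depth-$L$ transformer of bandwidth $O(\log n)$ computes $\bar s$ exactly in one deterministic decoding step.

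The proof is in Appendix B.5. Thus one additional link raises the deterministic cost from a single step to nearly $n$ steps, while it adds one token to each sampled path.

## 5 Analysis of In-Context Evaluation of Convolutions

Theorem 4.2 gives nothing beyond depth of order $\log\log n$. The second task reaches much deeper models. The price is that the sampled path length now depends on the size of the model being excluded.

**Theorem 5.1 (Separation for deep models).** Let $\lambda=\lambda_\gamma$, and consider the task of Section 3.3 with $R=20\lambda^2L^2B$.

- **Majority vote:** a one-layer transformer of bandwidth $O(\log n)$, with $N$ sampled paths of $O(R^{2L})$ tokens each, errs with probability at most $e^{-\gamma^2N/2}$ under margin $\gamma$.
- **Deterministic strategies:** on any transformer of depth $L$ and bandwidth $B$, a deterministic strategy that is correct under margin $\gamma$ needs $T>n/(8BLR^L)$.

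The proof is in Appendix C. If $B=\mathrm{polylog}(n)$ and $L=o(\log n/\log\log n)$, then $R^L=n^{o(1)}$. The two costs are then $n^{o(1)}$ and $n^{1-o(1)}$.

## 6 Reasoning Length Against Sample Number

A few samples can replace a very long deterministic path. We now show that the opposite also happens.

Keep the prompts of Section 3.2, but ask for the product $\chi_{[m]}$. Each path outputs a sign, or abstains if a verifier rejects it. The verifier's work counts toward that path's budget. From $N$ independent and identically distributed paths, return either the majority of the signs or the first sign. The latter rule is best-of-$N$ with an accept/reject verifier. Ties and unanimous abstention are settled by a fair coin.

**Theorem 6.1 (Samples cannot replace length).** Let $k\ge2^{L-1}$ and $n\ge K_3m$.

- **One long path:** a one-layer transformer of bandwidth $O(\log n)$ computes $\chi_{[m]}$ with $O(mk)$ greedy tokens.
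- **Many short paths:** on any transformer of depth $L$ and bandwidth $B$, if each path has budget at most $m/(2BL)$, then on some prompt both rules succeed with probability at most $\frac12+N2^{-m}$.

The proof is in Appendix D.

## 7 Conclusions and Limitations

Random decoding is a computational resource for multi-layer transformers. On a simple regression task it saves a nearly linear number of decoding steps, and no choice of weights or deterministic search at the same depth and size recovers the saving.

The results have several limits.

- They are worst-case over prompts. This is unavoidable for general strategies, since on a fixed distribution one can fix a good seed.
- They count decoding steps after the prompt has been processed.
- They need finite precision and bandwidth well below $n$. They do not cover the dense embedding of Chen et al. (2025), whose width exceeds the regression dimension.
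- They concern what models can compute, and do not address training.

Two questions remain open: whether a separation holds at depth $\log n$ and beyond, and whether one holds for a yes/no problem with no margin condition.

## Appendix A. Pro**Proofs for Section 3.**

### A.1 Proof of Proposition 3.3

Suppose the error is at most $\rho=2^{-\lambda m}$ on every prompt in the support with margin $\gamma$. Let $f\in[0,1]$ be the probability of answering $+$, given the prompt. Let $Z$ be the number of positive hidden signs. Put $\varepsilon=(1-\gamma)/2$ and $q=2^\lambda$. Then $f\le\rho$ when $Z\le\varepsilon m$, and $f\ge1-\rho$ when $Z=m$.

Consider the polynomial

$$g(\theta)=\mathbb E\Big[f\,\mathbf 1\{Z>\varepsilon m\}\prod_{v=1}^m(1+\theta s_v)\Big],\qquad\theta\in\mathbb C .$$

At $\theta=1$, only $Z=m$ contributes. Hence

$$g(1)\ge2^m(1-\rho)\,\mathbb P(Z=m)>\tfrac12 .$$

Without the indicator, the expectation equals $\sum_S\theta^{|S|}\mathbb E[f\chi_S]$. Removing the indicator changes it by at most $\rho(1+|\theta|)^m$. So by (1), on the circle $|\theta|=q$,

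$$|g(\theta)|\le 2^m\cdot2^{2m}+\rho(1+q)^m\le2^{3m}+2^m\le2^{4m}.$$

The product in $g$ equals $(1+\theta)^Z(1-\theta)^{m-Z}$. Therefore $(1+\theta)^r$ divides $g$, where $r=\lceil\varepsilon m\rceil$. The maximum modulus principle, applied to $g(\theta)/(1+\theta)^r$, gives

$$g(1)\le2^{4m}\Big(\frac{2}{q-1}\Big)^r\le2^{4m-(\lambda-2)\varepsilon m}\le2^{-2m},$$

because $(\lambda-2)\varepsilon\ge6$. This contradicts $g(1)>1/2$. ∎

### A.2 Splitting a Strategy

**Lemma A.1.** Split the prompt into a prefix and a final block $V$. Suppose a deterministic strategy makes at most $Q$ cache queries, all to layers at most $\ell$, and outputs $f\in[-1,1]$. Then

$$f=\sum_\tau f_\tau\,\phi_\tau\,\psi_\tau ,$$

with at most $2^{2BQ}$ terms, where:

- $f_\tau\in[-1,1]$ is a constant;
- $\phi_\tau\in\{0,1\}$ depends only on the states of $V$ after layers $0,\dots,\ell-1$;
- $\psi_\tau\in\{0,1\}$ depends only on the prefix tokens.

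*Proof.* Record each answer as a pair: the contribution of $V$ and the contribution of the prefix. There are at most $2^{2BQ}$ complete records $\tau$. Each record determines the sequence of queries and the output $f_\tau$.

Let $\phi_\tau$ indicate that $V$ gives the recorded contributions to these fixed queries. Define $\psi_\tau$ in the same way for the prefix. By induction on the queries, the actual record is $\tau$ exactly when $\phi_\tau\psi_\tau=1$. By causality, the prefix states depend only on the prefix tokens. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Theorem 4.1

Let $b=\lceil\log_2(n+3)\rceil$ and $\beta=3\ln n$. Write binary expansions as vectors in $\{\pm1\}^b$. For $i\in[n]$, let $c(i)$ be the expansion of $n-i$. Let $c(+),c(-),c(?)$ be the expansions of $n,n+1,n+2$.

The embedding has a key slot, a query slot and a value slot.

- Position $i\le n$ has key $c(i)$. Position $n+1$ has key $c(?)$. Later positions have key $0$.
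- A token $a\in[n]\cup\{+,-\}$ has query and value $c(a)$.
- The query token for $m$, at position $n+1$, has query $c(?)$. Its value is the expansion of $0$, with the lowest $\log_2m$ coordinates replaced by zeros.

Use the attention weights $\exp(\beta(\langle\text{query},\text{key}\rangle-b))$, rounded down to $O(\log n)$ bits. If $o$ is the attention output, token $a\in[n]\cup\{+,-\}$ gets logit $\beta\langle c(a),o\rangle$. Sample from the softmax of these logits. Stop at the first sign, and answer $+$ if no sign appears within $k+2$ tokens.

At each step, exactly one key matches the query, and it has weight $1$. Every other weight is at most $e^{-2\beta}=n^{-6}$. So each coordinate of $o$ is within $O(n^{-5})$ of the matching value.

Suppose first that $o$ equals the matching value. After the query token, the logits are maximized exactly by the last $m$ positions. After a token $i\in[n]$, they are maximized exactly by the prompt token $a_i$. In both cases all other logits are lower by at least $2\beta$, so the other tokens have total probability $O(n^{-5})$. The error in $o$ changes each logit by $O(n^{-5}\log^2n)$.

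The whole path is therefore within $O(n^{-3})$ in total variation of an ideal path. The ideal path starts at a uniform queried position, follows its links, and outputs the anchor's sign. So the answer is a sign with mean $\bar s+O(n^{-3})$. This gives the ensemble bound, and Hoeffding's inequality gives the voting bound. ∎

### B.2 From a Transformer to a Relay

Use the parameters in (2), and assume $n\ge K_\lambda m$. Divide the positions, from left to right, into blocks $V_\kappa,V_{\kappa-1},\dots,V_0$ with

$$|V_0|=m,\qquad |V_j|=\sigma t^jm\quad(1\le j<\kappa),\qquad |V_\kappa|\ge\sigma t^\kappa m .$$

In the *layered distribution*, each position of $V_j$ with $j<\kappa$ links to a uniform position of $V_{j+1}$. Each position of $V_\kappa$ is an anchor with a uniform sign. All choices are independent.

Let $X_j$ denote the tokens in $V_j$. For $j<\kappa$, we view $X_j$ as a map $V_j\to V_{j+1}$. For $U\subseteq V_j$, write $\chi_U=\prod_{v\in U}w^*_v$, which depends only on $X_{\ge j}$. We identify $V_0$ with $[m]$.

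**Definition B.1 (Relay).** A relay consists of messages $M_{ij}$, for $0\le i<j\le\kappa-1$, and an output $G\in[-1,1]$, such that:

1. $M_{ij}$ takes at most $2^{B|V_i|}$ values.
2. $M_{ij}$ is a fixed function of the blocks $X_a$ with $a\ge i$ and $a\ne j$, and of the messages $M_{i'j'}$ with $i'\ge i$ and $j'<j$.
3. $G$ is a fixed function of $X_0,\dots,X_{\kappa-1}$ and the messages.

These functions are defined on all argument values, including values that never occur together.

**Lemma B.2.** Let $H_i^\ell$ denote the states of $V_i$ after layer $\ell$. Every $[-1,1]$-valued function of $H_0^0,\dots,H_0^{L-1}$ is the output of a relay.

*Proof.* For $1\le\ell\le L-1$ and $j=i+2^{\ell-1}\le\kappa-1$, set

$$M_{ij}=\Big(\sum_{v'\in V_{j+1}\cup\dots\cup V_\kappa}\alpha_\ell(h_v^{\ell-1},h_{v'}^{\ell-1})\Big)_{v\in V_i}.$$

Let all other messages be constant. Property 1 is immediate.

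We claim that whenever $i+2^\ell\le\kappa$, the states $H_i^\ell$ are determined by

$$X_i,\dots,X_{i+2^\ell-1}\quad\text{and}\quad\{M_{i'j'}:\ i\le i'<j'\le i+2^\ell-1\}.$$

This is clear for $\ell=0$. For $\ell\ge1$, put $j=i+2^{\ell-1}$. By Definition 2.1, $H_i^\ell$ is determined by $M_{ij}$ and $H_i^{\ell-1},\dots,H_j^{\ell-1}$. Apply the induction hypothesis to these states. The largest index that appears is $j+2^{\ell-1}-1=i+2^\ell-1$, which proves the claim.

Now $M_{ij}$ is a function of $H_i^{\ell-1}$ and $X_{>j}$. By the claim, $H_i^{\ell-1}$ uses only $X_i,\dots,X_{j-1}$ and messages with $i\le i'<j'<j$. This gives Property 2. The claim with $i=0$ and $\ell\le L-1$ gives Property 3. ∎

### B.3 Relays Do Not Predict Large Parities

**Lemma B.3.** For every relay output $G$, every function $\psi(X_{>0})\in[-1,1]$ and every $S\subseteq V_0$,

$$|\mathbb E[\chi_S\,\psi\,G]|\le2^{\,m-\lambda|S|}.$$

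*Proof.* Suppose not. Then $\lambda|S|>m$, so $S$ is nonempty.

We will replace $X_0,X_1,\dots$ in turn by $t$ fixed copies. The messages $M_{ij}$ do not read $X_j$, so the cost of fixing them is shared among all $t$ copies of $X_j$.

**Tables.** A *$j$-table* specifies:

- maps $X_i^{(1)},\dots,X_i^{(t)}$ for each $i<j$;
- a message value $\mu_{ij'}[z_i,\dots,z_{j'-1}]$ for each $i<j'<j$ and each choice of $z_i,\dots,z_{j'-1}\in[t]$.

For $z=(z_0,\dots,z_{j-1})\in[t]^j$, define $G_z(X_{\ge j})$ by running the relay with two changes. For $i<j$, use $X_i^{(z_i)}$ in place of $X_i$. For $j'<j$, use $\mu_{ij'}[z_i,\dots,z_{j'-1}]$ in place of $M_{ij'}$. The remaining messages are computed by Property 2, in increasing order of their second index.

Put $S_0=S$. Let $S_{i+1}\subseteq V_{i+1}$ be the set of positions that occur an odd number of times among the values $X_i^{(e)}(v)$, for $e\in[t]$ and $v\in S_i$. Then

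$$\prod_{e=1}^t\chi_{S_i}(X_i^{(e)},X_{>i})=\chi_{S_{i+1}}(X_{>i}).\tag{3}$$

Define

$$A_0=\mathbb E[\chi_S\psi G],\qquad A_j=\mathbb E_{X_{\ge j}}\Big[\chi_{S_j}\prod_{z\in[t]^j}G_z\Big]\ \ (j\ge1),\qquad D_j=t^j\Big(\lambda|S|-m+\frac{jm}{\kappa}\Big).$$

We show by induction that for each $j\le\kappa$, some $j$-table satisfies

$$|A_j|\ge2^{-D_j},\qquad \Big(1-\frac1{2\kappa}\Big)^jt^j|S|\le|S_j|\le t^j|S| .\tag{4}$$

The empty table satisfies (4) for $j=0$. Note that (4) implies $|S_j|\ge t^j|S|/2$. Now take a table satisfying (4) with $j<\kappa$.

**Fixing the next messages.** Consider $M_{ij}$ in run $z$. By Property 2, it is a function of $X_{>j}$ alone, and it depends on $z$ only through $z_i,\dots,z_{j-1}$. Let $\mu(X_{>j})$ collect these messages over all $i<j$ and all such indices. It ranges over a set of size at most $2^{c_j}$, where

$$c_j=\sum_{i<j}t^{j-i}B|V_i|\le j\sigma mBt^j .$$

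By the choice of $t$, we have $c_j+1\le t^{j+1}m/\kappa$. Hence

$$tD_j+c_j+1\le D_{j+1}.\tag{5}$$

For a fixed value $\mu$, let $G_z^\mu$ be run $z$ with these messages also overwritten by $\mu$. Put

$$W_\mu(X_{>j})=\mathbb E_{X_j}\Big[\chi_{S_j}\prod_zG_z^\mu\Big].$$

Since $\mu(X_{>j})$ does not depend on $X_j$,

$$|A_j|\le\mathbb E\,\big|W_{\mu(X_{>j})}(X_{>j})\big| .$$

For $j=0$, this step also removes $\psi$, which does not depend on $X_0$. Because $t$ is even, Jensen's inequality gives $|A_j|^t\le\sum_\mu\mathbb E[W_\mu^t]$. By (4) and (5), some $\mu$ therefore satisfies

$$\mathbb E[W_\mu^t]\ge2\cdot2^{-D_{j+1}} .$$

Extend the table by this $\mu$ and by $t$ independent uniform copies of $X_j$. Expanding the $t$-th power and using (3),

$$\mathbb E_{X_j^{(1)},\dots,X_j^{(t)}}[A_{j+1}]=\mathbb E[W_\mu^t]\ge2\cdot2^{-D_{j+1}}.\tag{6}$$

**Avoiding collisions.** The $J=t|S_j|$ values $X_j^{(e)}(v)$ are independent and uniform in $V_{j+1}$, and $|V_{j+1}|\ge\sigma J$. Reveal them one at a time. Each repeats an earlier value with conditional probability at most $1/\sigma$.

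Call the copies *bad* if there are at least $J/(4\kappa)$ repeats. A union bound gives

$$\mathbb P(\text{bad})\le2^J\sigma^{-J/(4\kappa)}=2^{J-3\lambda J}\le2^{-2\lambda J}\le2^{-\lambda t^{j+1}|S|}\le2^{-D_{j+1}} .$$

Since $|A_{j+1}|\le1$, (6) shows that some choice that is not bad has $A_{j+1}\ge2^{-D_{j+1}}$. For this choice, at least $J-2J/(4\kappa)$ positions are hit exactly once. So $(1-\frac1{2\kappa})J\le|S_{j+1}|\le J$, and (4) holds for $j+1$.

**The contradiction.** At $j=\kappa$, Property 3 makes every $G_z$ a constant. The set $S_\kappa$ is nonempty, and the anchors are independent uniform signs. Hence $A_\kappa=0$, which contradicts (4). ∎

### B.4 Proof of Theorem 4.2

**Lemma B.4.** For all integers $\lambda,m\ge1$ and $n\ge K_\lambda m$, the layered distribution is $\lambda$-hiding for every transformer of depth $L$ and bandwidth $B$.

*Proof.* Given the links, the queried positions reach at most $m$ distinct anchors. So all hidden signs are positive with probability at least $2^{-m}$.

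Apply Lemma A.1 with $V=V_0$ and $Q\le m/(2B)$. This writes $f$ as a sum of at most $2^m$ terms $f_\tau\phi_\tau\psi_\tau$. By Lemma B.2, each $\phi_\tau$ is a relay output. Lemma B.3 bounds the correlation of each term with $\chi_S$ by $2^{m-\lambda|S|}$. Summing gives (1). ∎

To prove the theorem, let $m$ be the least power of two with $m\ge2BLT$. Then $m<4BLT$, so $K_\lambda m\le n$. Fix this query. The strategy makes at most $LT\le m/(2B)$ cache queries, and layered prompts have chain length $\kappa\le k$. Lemma B.4 and Proposition 3.3 give a prompt with margin $\gamma$ and error probability greater than $2^{-\lambda m}\ge2^{-4\lambda BLT}$. ∎

### B.5 Proof of Proposition 4.3

Each state stores its position and a symbol, which is initially its own token. In each of the first $L-1$ layers, a position whose symbol is a position $j$ replaces it by the current symbol of $j$. Signs are left unchanged. Such a lookup has bandwidth $O(\log n)$: let $\alpha_\ell$ return the symbol at the matching position, and zero elsewhere.

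After $\ell$ layers, each position has read up to $2^\ell$ tokens along its chain. Since $k+1\le2^{L-1}$, position $i$ holds $w_i^*$ after $L-1$ layers. In layer $L$, the query token sums the last $m$ of these signs. ∎

## Appendix C. Proof of Theorem 5.1

### C.1 The Sampled Strategy

We use the gate-by-gate simulation of Li et al. (2024). By schoolbook multiplication, a fixed circuit with $O(R^{2L})$ gates computes $s_v$ from the bits of item $v$.

The first generated token is a uniform $v\in[m]$. Each later token is the pair of $v$ and the value of the next gate. The current token and position determine where that gate's two operands are stored. Two lookup heads fetch them, and $\Phi_1$ applies the gate.

The path outputs $s_v$ for a uniform $v$. Hoeffding's inequality gives the stated error. ∎

### C.2 The Lower Bound

Let $V_j$ be the block holding the polynomials $p_{v,j}$, let $V_L$ be the block holding the vectors $u_v$, and let $X_j$ be the contents of $V_j$. Thus $|V_j|=mr_j$.

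We show that the uniform distribution on prompts is $\lambda$-hiding. Proposition 3.3 then gives $LT>m/(2B)$ for every correct deterministic strategy. The theorem follows because $m\ge n/(4R^L)$.

The signs are independent, and each is positive with probability at least $1/2$. So it remains to prove (1). Suppose it fails for some $f$ and $S$. Then $|S|>2m/\lambda$. Set

$$D_0=\lambda m,\qquad Q_0=\frac m{2B},\qquad D_j=\frac{mR^j}{2\lambda L},\qquad Q_j=2LmR^j\quad(j\ge1).$$

The choice $R=20\lambda^2L^2B$ gives

$$2D_j+4BQ_j+1\le D_{j+1}\qquad\text{and}\qquad D_{j+1}\ge m.\tag{7}$$

Indeed, $2D_j+4BQ_j+1$ is at most $5\lambda m$ for $j=0$, and at most $10BLmR^j$ for $j\ge1$.

For each $j=0,\dots,L$, we construct:

- a set $S_j\subseteq S$ with $|S_j|\ge(1-\frac j{2L})|S|$;
- nonzero polynomials $c_v$, for $v\in S_j$, of degree at most $\sum_{i<j}(r_i-1)$;
- a deterministic strategy with output $f_j\in[-1,1]$, which makes at most $Q_j$ queries to layers at most $L-j$ of the shortened prompt $X_L,\dots,X_j$.

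They will satisfy

$$|\mathbb E[f_j\chi_j]|\ge2^{-D_j},\qquad\text{where}\quad\chi_j=\prod_{v\in S_j}(-1)^{\langle u_v,\ c_v\,p_{v,j}\cdots p_{v,L-1}\rangle}.\tag{8}$$

For $j=0$, take $S_0=S$, $c_v=1$ and $f_0=f$.

**Induction step.** Let $j<L$. Apply Lemma A.1 with final block $V_j$. It gives $\phi$ and $\psi$ with

$$|\mathbb E[\chi_j\phi\psi]|\ge2^{-D_j-2BQ_j}.$$

Here $\psi$ depends only on $X_{>j}$, and $\phi$ depends only on the states of $V_j$ up to layer $L-j-1$.

Let primes denote evaluation with an independent copy $X_j'$ in place of $X_j$. By Cauchy–Schwarz over $X_{>j}$ and by (7),

$$\mathbb E_{X_j,X_j'}\ \mathbb E_{X_{>j}}[\chi_j\chi_j'\,\phi\phi']\ge2\cdot2^{-D_{j+1}}.$$

Call the pair $(X_j,X_j')$ bad if $p_{v,j}=p'_{v,j}$ for more than $|S|/(2L)$ items $v\in S_j$. Since $|S|>2m/\lambda$,

$$\mathbb P(\text{bad})\le2^m\,2^{-r_j|S|/(2L)}\le2^{m-2D_{j+1}}\le2^{-D_{j+1}}.$$

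So we can fix a pair that is not bad and has inner expectation at least $2^{-D_{j+1}}$.

Let $S_{j+1}$ consist of the items $v\in S_j$ with $p_{v,j}\ne p'_{v,j}$. Replace $c_v$ by $c_v(p_{v,j}+p'_{v,j})$, which is nonzero because polynomials over $\mathbb F_2$ have no zero divisors. Then $\chi_j\chi_j'=\chi_{j+1}$.

With $X_j$ fixed, a strategy can compute the states of $V_j$ layer by layer. It needs one query to the prompt $X_L,\dots,X_{j+1}$ for each position and layer. The same holds for $X_j'$. So $f_{j+1}=\phi\phi'$ is computed with at most $2L|V_j|=Q_{j+1}$ queries, all to layers at most $L-j-1$. This proves (8) for $j+1$.

**The contradiction.** At $j=L$ there is no layer left to query, so $f_L$ is constant. The set $S_L$ is nonempty, and each $c_v$ is a nonzero vector in $\mathbb F_2^{r_L}$. Since the $u_v$ are independent and uniform, $\mathbb E[\chi_L]=0$. This contradicts (8). ∎

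## Appendix D. Proof of Theorem 6.1

**One long path.** Each generated token stores the number of queried coefficients still to be processed, the current position, and the product so far. One lookup reads the prompt at the current position. If it finds a link, $\Phi_1$ follows it. If it finds an anchor, $\Phi_1$ updates the product and moves to the next queried coefficient. This takes $O(mk)$ tokens.

**Many short paths.** Use the layered distribution with $\lambda=3$, and encode abstention as $0$. For a given prompt, let $p_+$ and $p_-$ be the probabilities that one path is right and wrong. Lemma B.4 and (1) with $S=[m]$ give

$$\mathbb E[p_+-p_-]\le2^{-m}.$$

Fix a prompt with $p_+-p_-\le2^{-m}$.

Both rules are monotone in the votes and symmetric between the two signs. So if $p_+\le p_-$, they succeed with probability at most $1/2$.

Otherwise, the law of one vote is within $2^{-m}$ in total variation of a law with $p_+=p_-$. Under that law both rules succeed with probability exactly $1/2$. Changing the law of all $N$ votes alters the success probability by at most $N2^{-m}$. ∎
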